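# RANDOMIZED DIRECT SEARCH FOR LINEARLY-CONSTRAINED OPTIMIZATION WITH UNKNOWN SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct search methods rely on the user to scale the variables. We bound the cost of doing without this help. The objective is a possibly nonconvex function of $n$ variables, subject to $m$ linear inequalities, and is evaluated exactly but only at feasible points. Its gradient is 1-Lipschitz after an unknown linear change of variables with singular values in $[1/K,K]$. We are given a strictly feasible start, a bound $D\ge1$ on the initial optimality gap, and $K$, enlarged if necessary to bound the other data. With probability at least $2/3$, our method finds a point that is $\epsilon$-stationary in the unknown variables using

$$O\big(nD\epsilon^{-2}\log(nmD\epsilon^{-1}\log K)\big)+\mathrm{poly}(n,\log K)\,mD\epsilon^{-1}$$

evaluations. Up to the logarithm, the first term is the bound for perfectly scaled randomized direct search without constraints. The method needs exponential work between evaluations. A variant with polynomial work has the same bound when all constraints are equalities, and loses a factor $n\log^2K$ in the first term otherwise. Under general linear constraints, randomization is necessary: no deterministic feasible method is polynomial in $n$, $D$, and $\log K$, even with exact gradients, a diagonal unknown scaling, and $\epsilon=1/8$. For bound constraints and diagonal scaling, such a method exists.

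**Key words.** derivative-free optimization, direct search, linear constraints, scaling, worst-case complexity, randomization

**AMS subject classifications.** 90C56, 90C30, 90C60, 65K05

## 1. Introduction.

Generating set search (GSS) compares the current point with feasible trial points along a set of directions. Griffin, Kolda, and Lewis [10] developed an asynchronous GSS method for linear constraints and tested it on the CUTEr collection. They suspected poor scaling as the main cause of their failures on large problems, and they repaired several smaller ones by choosing a scaling by hand [10, §§4.1, 5.4.3, 5.5]. Their convergence theorem holds for any scaling but does not bound the cost of a bad one.

We ask whether a feasible derivative-free method can perform as though it had been given the best scaling. The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad s_i(x)\equiv b_i-a_i^Tx\ge0,\quad i=1,\dots,m,\tag{1.1}$$

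where $x\in\mathbb R^n$, $\|a_i\|\le1$, and $f$ is continuously differentiable on the feasible region $\Omega$. Equalities are eliminated beforehand with an orthonormal nullspace basis. A problem without inequalities is written with $m=1$, $a_1=0$, $b_1=1$. The constraints may be degenerate.

Write $\|d\|_H=(d^THd)^{1/2}$. We call $H\succ0$ *admissible* if

$$\|\nabla f(x)-\nabla f(y)\|_{H^{-1}}\le\|x-y\|_H\quad\text{for all }x,y\in\Omega.$$

That is, the gradient is 1-Lipschitz in the variables $H^{1/2}x$. In those variables, the stationarity measure of [10] is

$$\chi_H(x)=\max\{-\nabla f(x)^Tz:\ x+z\in\Omega,\ \|z\|_H\le1\}.$$

We seek a point with $\chi_H\le\epsilon$, knowing about $H$ only that

$$K^{-2}I\preceq H\preceq K^2I.\tag{1.2}$$

Our guarantees hold for each such admissible $H$, diagonal or not.

Let $D$ bound the initial optimality gap. If $H$ is supplied and there are no constraints, GSS needs $O(n^2D\epsilon^{-2})$ evaluations [20] and randomized direct search needs $O(nD\epsilon^{-2})$ [8]. Without $H$, these bounds are multiplied by $K^4$. The extension to linear constraints in [9] also depends on the generators of the tangent cones. Theorem 3.10 attains the smaller of the two leading terms, up to a logarithm, on every polyhedron and without knowing $H$. Theorem 3.11 covers the variant with polynomial work. Theorem 4.3 shows that deterministic methods can require a fixed power of $K$ evaluations.

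The closest guarantees that we know for an unknown scaling require convexity or a substitute for it. Kunstner, Portella, Schmidt, and Harvey [15] use gradients to compete with the best diagonal preconditioner of a strongly convex function, within a factor $\sqrt{2n}$. Gao, Chu, Ye, and Udell [6] learn preconditioners by online convex optimization. Derivative-free metric adaptation is well established in practice [11, 21] and has been analyzed mainly on convex quadratics [7, 18]. Lee and Valiant [16] minimize star-convex functions by sampling a transformed objective from Gaussians at many scales, and they also give an obstruction to deterministic methods. Other lower bounds for deterministic methods concern nonsmooth stationarity [3, 12, 13].

We borrow the Gaussian curvature estimator of natural evolution strategies [21], the use of many sampling scales [16], barrier certificates for nonconvex problems [5], and the weighted majority argument [17]. The main new step is a sufficient decrease test that becomes more demanding with each evaluation spent. A success then pays for its poll. A failure limits the lower tail of the sampled values, and this makes the same samples yield a valid lower bound on every admissible $H$.

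We describe the algorithms in §2 and analyze them in §3. Deterministic methods are treated in §4, and §5 concludes.

## 2. Direct search without a given scaling.

Each iteration polls random points in an ellipsoid $\{y:\|y-x\|_Q\le\rho\}$ about the current point $x$. There are three principal outcomes.

1. The poll is *successful*: a trial point gives sufficient decrease and replaces $x$.
2. It is *curved*: the samples reveal curvature, which is used to revise $Q$.
3. It is *flat*: the function is nearly constant at most sampled points, and $(x,Q)$ becomes a candidate for the output.

### 2.1. Initializing the algorithm.

The inputs are $x_0$, $\epsilon\in(0,1]$, $D$, and $K$, where

$$D\ge\max\{1,f(x_0)-\inf_\Omega f\},\quad K^{-1}\le s_i(x_0)\le K,\quad K\ge\max\{n,m,D,\epsilon^{-1},K_0\}.\tag{2.1}$$

Only $\log K$ enters the cost, so $K$ may be a gross overestimate. We fix three absolute constants in this order: $c_0$ sufficiently small, $C_0$ sufficiently large, and $K_0$ sufficiently large. All constants in $O(\cdot)$ are absolute.

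### 2.2. Algorithm notation.

Set

$$L=\ln K,\quad \lambda=C_0\ln\frac{nmDL}{\epsilon},\quad \eta=\frac1{200},\quad J=14L,\quad \beta=\frac{\eta}{nJ},\quad \rho=20\sqrt{nL},\quad B=2\rho^2,$$

$$\mu=\frac{\epsilon}{mL},\quad R=c_0\min\Big\{\frac{\epsilon^2}{n},\frac{\mu}{(nL)^2}\Big\},\quad \omega=\frac{\mu^2}{36R^2},\quad w=\frac{\beta\omega}{2(B+1)},\quad t=\frac{\rho}{\sqrt w}.$$

Decrease is measured, in units of $R$, by the merit function

$$F(x)=f(x)+\mu\sum_i\Big(\frac{s_i(x)}K-1-\ln\frac{s_i(x)}K\Big).$$

Each summand is nonnegative and is at most $2L$ at $x_0$. Hence $F(x_0)-\inf F\le3D$. Define

$$A(x)=\sum_i\frac{a_ia_i^T}{s_i(x)^2},\qquad W(x)=K^{-4}I+wA(x).$$

We always choose $Q\succeq W(x)$, which will keep the trial points feasible.

### 2.3. Trial points.

Sampled values are passed through a truncation $T$. There are two versions of the poll.

The *long poll* uses $\theta=32D\max\{\sqrt{J/R},\,1/(R\sqrt w)\}$, $\Theta=2\theta$, $\nu=\eta$, and

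$$T(s)=\begin{cases}\min\{s,1\},&s\ge-\theta,\\ s+(s+\theta)^2/(2\theta),&-2\theta\le s\le-\theta,\\ -3\theta/2,&s\le-2\theta.\end{cases}$$

The *short poll* uses $\Theta=1$, $\nu=\beta/(100L)$, and $T(s)=\min\{\max\{s,0\},1\}$.

In both versions, put $\tau=\nu/(1+\lambda)$ and $N=\lceil C_0\Theta\rho^4\lambda/\beta^2\rceil$, so that $N\tau\ge\Theta$. Given $(x,Q)$, let

$$h(z)=\eta+\frac{F(x+Q^{-1/2}z)-F(x)}R,\qquad\|z\|\le\rho.$$

**Algorithm 1** (poll at $(x,Q)$).

1. For $i=1,\dots,N$, independently draw $g_i\sim\mathcal N(0,I)$ and $\sigma_i$ with $\ln\sigma_i$ uniform on $[-J,0]$. Skip each $i$ with $\|g_i\|>\rho$.
2. Queue $x+Q^{-1/2}g_i$ and $x+\sigma_iQ^{-1/2}g_i$ for evaluation, in order of $i$.
3. As soon as a point $y$ with index $i$ satisfies
$$F(y)<F(x)-R(\eta+i\tau),\tag{2.2}$$
empty the queue and return *successful*, with $y$.
4. If no point satisfies (2.2), form
$$\hat M=\frac1N\sum_{i:\|g_i\|\le\rho}T(h(\sigma_ig_i))\,(g_ig_i^T-I).$$
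5. If $\|\hat M-\beta I\|_F>B$, abort the run. Otherwise return *flat* if $\operatorname{tr}\hat M\le2n\beta$, and *curved* if not.

To *sample from* $(x,Q)$ means to return $x+Q^{-1/2}g$ for a fresh $g\sim\mathcal N(0,I)$, or $x$ if $\|g\|>\rho$.

### 2.4. Updating the poll ellipsoid.

Let $\mathcal H$ be the set of symmetric matrices with $K^{-2}I\preceq H\preceq2K^2I$. For $H\in\mathcal H$, define

$$V_H(x)=\frac H{JR}+W(x),\qquad U_H(x)=\frac{600n}RH+\omega A(x).$$

We say that $(x,Q)$ *covers* $H$ if $Q\preceq U_H(x)$. This means that no axis of the poll ellipsoid is too short for the scaling $H$. We say that $H$ is *consistent* with an unsuccessful poll if

$$Q^{1/2}\hat MQ^{1/2}\preceq V_H(x)+\tfrac\beta2Q.\tag{2.3}$$

Let $\mathcal G$ consist of the matrices in $\mathcal H$ whose entries are multiples of $K^{-2}/n$. Then $\ln|\mathcal G|\le6n^2L$. For any $H$ satisfying (1.2), rounding the entries of $H+\frac12K^{-2}I$ gives

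$$H'\in\mathcal G\quad\text{with}\quad H\preceq H'\preceq2H.\tag{2.4}$$

**Algorithm 2** (weighted choice). Start at $x_0$ with weight 1 on each member of $\mathcal G$, and put $\Lambda=1300nL$. Repeat the following steps.

1. Let $\pi(Q)$ be the fraction of the total weight covered by $(x,Q)$. Choose $Q\succeq W(x)$ maximizing $\ln\det Q+\Lambda\ln\pi(Q)$, and run a long poll.
2. If it is successful, set $x\leftarrow y$.
3. If it is curved, set the weight of every inconsistent matrix to zero. Abort if no weight remains.
4. If it is flat, record $(x,Q)$ and halve the weight of every covered matrix. After $k_F=\lceil100\log_2|\mathcal G|\rceil$ records, stop and sample from one of them, chosen uniformly.

The maximum in Step 1 exists, since each nonempty subset of $\mathcal G$ is covered by a compact set of matrices $Q\succeq W(x)$. Finding it requires no evaluations of $f$, but the work is at least exponential. The next method uses only ordinary linear algebra. With $\alpha=n\beta/(2B^2)$, define

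$$Q^+=Q+\alpha Q^{1/2}(\hat M-\beta I)Q^{1/2}+\alpha BW(x).\tag{2.5}$$

**Algorithm 3** (incremental choice). Start at $x_0$ with $Q=W(x_0)$, and poll repeatedly.

1. After a successful poll, set $x\leftarrow y$ and then $Q\leftarrow(1-4t)Q+6tW(x)$. If there are no inequalities, leave $Q$ unchanged instead.
2. After a curved poll, set $Q\leftarrow Q^+$.
3. After a flat poll, stop and sample from $(x,Q)$.

## 3. Theoretical properties.

We first show what an unsuccessful poll proves, and then count the polls. In §§3.1–3.3, $x$ is strictly feasible, $F(x)\le F(x_0)$, $Q\succeq W(x)$, and $H\in\mathcal H$. We abbreviate $A(x),W(x),V_H(x),U_H(x)$ to $A,W,V,U$.

### 3.1. Elementary bounds.

**Lemma 3.1.** *We have $t\le1/8$, $t=O((nL)^{3/2}R/\mu)$, $\theta=O(nmL^2D/\epsilon)$, and $1\le\theta\le K^5/2$. Moreover,*

$$H+2\mu A\preceq JRV,\qquad V+BW\preceq\tfrac\beta2U,\qquad U\preceq K^{13}W.\tag{3.1}$$

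*Proof.* The quantities $B$ and $1/\beta$ are constant multiples of $nL$. Thus $w$ has order $\mu^2/(nLR)^2$. Also $1/R=O(n\epsilon^{-2}+n^2mL^3\epsilon^{-1})\le K^5$. These facts and $R\le c_0\mu/(nL)^2$ give the scalar bounds.

The first matrix inequality follows from $JRw=\eta\mu^2/(72n(B+1)R)\ge2\mu$. For the second, note that

$$\tfrac\beta2U=\frac{3H}{2JR}+(B+1)wA\quad\text{and}\quad(B+1)K^{-4}I\preceq\frac H{2JR}.$$

The third follows from $H\preceq2K^6W$ and $\omega/w=O((nL)^2)$. ∎

If $\|y-x\|_A\le r<1$, then $|s_i(y)/s_i(x)-1|\le r$ for every $i$. Therefore $y$ is strictly feasible and

$$(1+r)^{-2}A(x)\preceq A(y)\preceq(1-r)^{-2}A(x).\tag{3.2}$$

This applies to the poll ellipsoid with $r=t$. It also shows that $\nabla F$ is 1-Lipschitz with respect to $\|\cdot\|_{H+2\mu A}$ on the set $\|y-x\|_A\le1/4$.

**Lemma 3.2.** *Let $H$ be admissible and put $\Gamma=Q^{-1/2}VQ^{-1/2}$. On $\|z\|\le\rho$, the gradient of $h$ is $J$-Lipschitz with respect to $\|\cdot\|_\Gamma$. Wherever $h(z)\le\eta$,*

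$$|\nabla h(z)^Tv|\le\theta\|v\|_\Gamma\quad\text{for all }v.\tag{3.3}$$

*Proof.* The first claim follows from (3.1). For the second, let $y=x+Q^{-1/2}z$, so that $F(y)\le F(x_0)$. If $\|d\|_{H+A}=1/8$, then $\|y+d-x\|_A\le1/4$, and

$$-3D\le F(y+d)-F(y)\le\nabla F(y)^Td+1.$$

By symmetry and homogeneity, $|\nabla F(y)^Td|\le32D\|d\|_{H+A}$ for all $d$. Now use $H+A\preceq\max\{JR,1/w\}V$ and the definition of $\theta$. ∎

### 3.2. Unsuccessful iterations.

Let $g,\sigma$ be distributed as in Algorithm 1. For $\|z\|\le\rho$, define

$$\psi(z)=T(h(z)),\qquad Z(z)=\min\{\max\{-h(z),0\},\Theta\},$$

and let both vanish elsewhere. Then $|\psi|\le\Theta$ and $-Z\le\psi\le1$. Put

$$M=\mathbb E[\psi(\sigma g)(gg^T-I)].$$

Gaussian concentration gives $\mathbb P(\|g\|>\rho-1)\le K^{-160}$. Consequently, changing an integrand by $O(\Theta(n+\|g\|^2))$ on this event changes its expectation by less than $K^{-20}$. We call such errors *negligible*. In particular, $\mathbb E\hat M-M$ is negligible, where $\hat M$ is defined from all $N$ draws whether or not the poll stops early.

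Truncation from below creates convex bends, which could be mistaken for curvature of $f$. We will show that they are harmless under the condition

$$\mathbb EZ(g)\le\nu,\qquad\mathbb EZ(\sigma g)\le\nu.\tag{3.4}$$

For the short poll, we need a one-dimensional inequality.

**Lemma 3.3.** *Let $\gamma\ge0$, and let $p,q:\mathbb R\to[0,1]$ be measurable functions satisfying*

$$p(r+s)+p(r-s)-2p(r)\le\gamma s^2+q(r+s)+q(r-s)$$

*for all $r,s$. If $\xi\sim\mathcal N(0,1)$ and $a\ge3$, then*

$$\mathbb E[p(\xi)(\xi^2-1)]\le2\gamma+a\,\mathbb Eq(\xi)+6e^{-a/4}.$$

*Proof.* Let $\phi$ be the standard normal density, let $\kappa(s)=\frac12\sqrt a\,e^{-\sqrt a|s|}$, and put $\tilde\phi=\phi-\phi''/a$. Taking Fourier transforms shows that $\kappa*\tilde\phi=\phi$.

The density $\kappa$ has variance $2/a$. Averaging the hypothesis against it shows that $E=\kappa*p-p-\kappa*q$ satisfies $-2\le E\le\gamma/a$. The negative part of $\tilde\phi$ has mass at most

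$$a^{-1}\mathbb E[\xi^2\mathbf 1_{\xi^2>a}]\le a^{-1}e^{-a/4}\,\mathbb E[\xi^2e^{\xi^2/4}]\le3a^{-1}e^{-a/4}.$$

Its positive part therefore has mass at most 2. The result follows from

$$\int p\phi''=a\int\tilde\phi\,(\kappa*p-p)=a\int\tilde\phi E+a\int\phi q.\qquad∎$$

**Lemma 3.4.** *If $H$ is admissible and (3.4) holds, then $M\preceq\Gamma+\frac\beta4I$ for either poll.*

*Proof.* Fix a unit vector $v$, and note that $\mathbb E\sigma^2\le1/(2J)$.

For the long poll, $0\le T'\le1$ and $T''\le\theta^{-1}\mathbf 1_{s<-\theta}$, the corner at $s=1$ being concave. By Lemma 3.2,

$$\partial_v^2\psi\le\big(J+\theta\mathbf 1_{h<-\theta}\big)\|v\|_\Gamma^2\le(J+Z)\|v\|_\Gamma^2$$

in the sense of distributions on $\|z\|<\rho$. Let $\phi$ be the density of $g$. Take a smooth cutoff $0\le\zeta\le1$, supported in this open ball and equal to 1 on $\|g\|\le\rho-1$, with first and second derivatives $O(1)$. In

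$$v^TMv=\mathbb E_\sigma\int\psi(\sigma g)\,\partial_v^2\phi(g)\,dg,$$

replacing $\phi$ by $\zeta\phi$ causes a negligible error. Two integrations by parts then give the upper bound $(\frac12+\nu)\|v\|_\Gamma^2$, which suffices.

For the short poll, extend $h$ to $\mathbb R^n$ by

$$\bar h(z)=\min_{\|y\|\le\rho}\big\{h(y)+\nabla h(y)^T(z-y)+\tfrac J2\|z-y\|_\Gamma^2\big\}.$$

This function equals $h$ on the ball, and $\bar h-\frac J2\|\cdot\|_\Gamma^2$ is concave. The same concavity holds with $\min\{\bar h,1\}$ in place of $\bar h$. Put $p=T(\bar h)$ and $q=T(-\bar h)$. Then

$$p(z+d)+p(z-d)-2p(z)\le J\|d\|_\Gamma^2+q(z+d)+q(z-d).$$

Indeed, if either value $\bar h(z\pm d)$ is below $-1$, the left side is at most 1 and the right side is at least 1. Otherwise $p=\min\{\bar h,1\}+q$ at $z\pm d$, while $p\ge\min\{\bar h,1\}$ at $z$.

Condition on $\sigma$ and on the component of $g$ orthogonal to $v$. Apply Lemma 3.3 with $\gamma=\sigma^2J\|v\|_\Gamma^2$ and $a=8L$, and average. Up to a negligible error,

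$$v^TMv\le\|v\|_\Gamma^2+8L\nu+6K^{-2}.$$

Since $8L\nu=0.08\beta$, the claim follows. ∎

Call a poll *reliable* if it is successful, or if (3.4) holds and $\|\hat M-\mathbb E\hat M\|\le\beta/8$.

**Proposition 3.5.** *Conditionally on the past, a poll is reliable with probability at least $1-e^{-\lambda}$. Suppose that $H$ is admissible and that a poll is reliable and unsuccessful. Then the poll does not abort, and $H$ is consistent with it. If it is flat, then for a fresh $g$,*

$$\mathbb P\big(\|g\|\le\rho\text{ and }|h(g)|<1\big)\ge1-8\eta.\tag{3.5}$$

*Proof.* Let $Y$ be either $Z(g)$ or $Z(\sigma g)$. Since $0\le Y\le\Theta\le N\tau$,

$$\mathbb EY\le\tau+\tau\sum_{i=1}^N\mathbb P(Y>i\tau).$$

If $\mathbb EY>\nu$, the sum exceeds $\lambda$. A draw with index $i$ and $Y>i\tau$ satisfies (2.2), unless it is skipped. Write $p_i$ for the probability that this draw has $Y>i\tau$ and is not skipped. We have $N\le K^9$, so $\sum_ip_i\ge\lambda-K^{-150}$ and $\sum_ip_i^2\ge1/N$. By independence, the poll is unsuccessful with probability at most

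$$\prod_i(1-p_i)\le\exp\Big(-\sum_ip_i-\tfrac12\sum_ip_i^2\Big)\le e^{-\lambda}.$$

Suppose instead that (3.4) holds. For $\|g\|\le\rho$, we have $\|gg^T-I\|_F\le\rho^2$. Thus each summand of $N\hat M$ has norm at most $\Theta\rho^2$, and its squared norm has mean at most $2\Theta\rho^4$. The matrix Bernstein inequality [19] gives, for an absolute $c>0$,

$$\mathbb P\big(\|\hat M-\mathbb E\hat M\|>\beta/8\big)\le2n\exp\Big(-\frac{cN\beta^2}{\Theta\rho^4}\Big)\le e^{-\lambda}.$$

This proves the first assertion.

For a reliable unsuccessful poll,

$$\|\hat M-\beta I\|_F\le(1+\nu)\rho^2+\tfrac98\beta\sqrt n\le B,$$

so there is no abort. Lemma 3.4 gives $\hat M\preceq\Gamma+\frac\beta2I$, which is (2.3).

Finally, let $u(s)=\mathbb E\psi(sg)$. Differentiating the Gaussian density gives $su'(s)=\mathbb E[\psi(sg)(\|g\|^2-n)]$. Since $\sigma$ has density $1/(Js)$ on $[e^{-J},1]$, a flat reliable poll has

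$$u(1)-u(e^{-J})=J\operatorname{tr}M\le3Jn\beta=3\eta.$$

By (3.1), $\Gamma\preceq K^{13}I$. Hence $\|z\|\le\rho e^{-J}$ implies $\|z\|_\Gamma\le K^{-6}$, and Lemma 3.2 gives $|h(z)-\eta|\le1/K$. It follows that $u(e^{-J})\le2\eta$ and $u(1)\le5\eta$.

Within the ball, the event $h(g)\ge1$ has probability at most $u(1)+\mathbb EZ(g)\le6\eta$. The event $h(g)\le-1$ has probability at most $\mathbb EZ(g)\le\eta$. Adding $\mathbb P(\|g\|>\rho)\le\eta$ proves (3.5). ∎

### 3.3. Bounding the measure of stationarity.

The poll ellipsoid may be much too large for a Taylor expansion to be accurate on it. We therefore expand along only one Gaussian component of the step.

**Theorem 3.6.** *Suppose that $H$ is admissible, $(x,Q)$ covers $H$, and (3.5) holds. Then a sample $y$ from $(x,Q)$ satisfies $\chi_H(y)\le\epsilon/2$ with probability at least $1-51\eta$.*

*Proof.* Since $Q^{-1}\succeq U^{-1}$, we can take independent vectors

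$$y^0\sim\mathcal N(x,Q^{-1}-U^{-1}),\qquad d\sim\mathcal N(0,U^{-1}).$$

Both $y^\pm=y^0\pm d$ have law $\mathcal N(x,Q^{-1})$. We identify the sample with $y^+$ whenever $y^+$ lies in the poll ellipsoid.

By (3.1), $H+2\mu A\preceq\frac{\eta R}{2n}U$, so $\mathbb E\|d\|^2_{H+2\mu A}\le\eta R/2$. By (3.5) and Markov's inequality, there is an event $\mathcal E$ of probability at least $1-17\eta$ on which $y^\pm$ lie in the poll ellipsoid and

$$|F(y^+)-F(y^-)|\le2R,\qquad\|d\|_{H+2\mu A}^2\le R.$$

On $\mathcal E$, the midpoint $y^0$ also lies in the ellipsoid, and Taylor's inequality gives $|\nabla F(y^0)^Td|\le3R/2$.

Given $y^0$ in the ellipsoid with $\|\nabla F(y^0)\|_{U^{-1}}>3R$, the Gaussian variable $\nabla F(y^0)^Td$ violates this bound with probability at least $1/2$. Such $y^0$ therefore have total probability at most $34\eta$. So, with probability at least $1-51\eta$, the event $\mathcal E$ holds and $v=U^{-1}\nabla F(y^0)$ satisfies $\|v\|_U\le3R$.

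On this event, put $\zeta_i=\omega a_i^Tv/s_i(x)$. Then $|\zeta_i|\le3R\sqrt\omega=\mu/2$. The equation $\nabla F(y^0)=Uv$ reads

$$-\nabla f(y^0)=\sum_i\xi_ia_i-\frac\mu K\sum_ia_i-\frac{600n}RHv,\qquad\xi_i=\frac\mu{s_i(y^0)}-\frac{\zeta_i}{s_i(x)}.$$

The slacks at $y^0$ and $y^+$ lie between $7/8$ and $9/8$ times those at $x$. Hence $\xi_i\ge0$ and $\xi_is_i(y^+)\le2\mu$.

Let $y^++z\in\Omega$ and $\|z\|_H\le1$. Then $a_i^Tz\le s_i(y^+)$ and $\|z\|\le K$, so

$$-\nabla f(y^0)^Tz\le3m\mu+3\sqrt{600nR}.$$

Replacing $y^0$ by $y^+$ adds at most $\|d\|_H\le\sqrt R$. Thus $\chi_H(y^+)\le3\epsilon/L+75\sqrt{nR}\le\epsilon/2$. ∎

### 3.4. Counting the iterations.

Let $S$ be the number of successful polls, and let $i_1,\dots,i_S$ be their accepted indices. Summing (2.2) gives

$$S\le\frac{3D}{\eta R},\qquad\sum_{j=1}^Si_j\le\frac{3D}{\tau R}.\tag{3.6}$$

It remains to count the curved polls. Put $\delta=(n\beta)^2/(4B^2)$, so that $1/\delta=O(n^2L^4)$.

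**Lemma 3.7.** *After a curved poll with $Q\succeq W(x)$, the matrix (2.5) satisfies $Q^+\succeq W(x)$ and $\ln\det Q^+\ge\ln\det Q+\delta$. Every consistent $H\in\mathcal H$ covered by $(x,Q)$ is covered by $(x,Q^+)$.*

*Proof.* Let $E=\hat M-\beta I$. Then $\|E\|_F\le B$, $\operatorname{tr}E>n\beta$, and $\alpha B\le1/2$. First,

$$Q^+\succeq(1-\alpha B)Q+\alpha BW\succeq W.$$

Next, the inequality $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$ gives

$$\ln\det Q^+-\ln\det Q\ge\ln\det(I+\alpha E)\ge\alpha n\beta-\alpha^2B^2=\delta.$$

Finally, (2.3), (3.1), and $Q\preceq U$ give

$$Q^+\preceq(1-\alpha\beta/2)Q+\alpha(V+BW)\preceq U.\qquad∎$$

The next bound does not depend on how far the iterates travel or how often the nearby constraints change.

**Proposition 3.8.** *Let $H'\in\mathcal G$ be admissible. As long as all polls are reliable, Algorithm 2 does not abort and makes $O(n^5L^6)$ unsuccessful polls. If it stops with all polls reliable, at least $0.97k_F$ of its records cover $H'$.*

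*Proof.* By Proposition 3.5, the weight of $H'$ is never set to zero. It equals $2^{-k'}$, where $k'\le k_F$ counts the records that cover $H'$.

By (3.1), $\pi(W)=1$, and any $Q$ with $\pi(Q)>0$ has $\ln\det Q\le\ln\det W+13nL$. Comparing the chosen $Q$ with $W$ gives

$$\pi(Q)\ge e^{-13nL/\Lambda}\ge0.99.$$

A flat poll therefore multiplies the total weight by at most $0.505$.

Suppose that a curved poll deletes a fraction $r$ of the weight. Use the weights from before the deletion. Lemma 3.7 and the maximality of $Q$ imply

$$\pi(Q)-r\le\pi(Q^+)\le e^{-\delta/\Lambda}\pi(Q),$$

so $r\ge\delta/(2\Lambda)$. After $k$ flat and $k_C$ curved polls, we have

$$2^{-k'}\le|\mathcal G|\,(0.505)^k\exp\big(-k_C\delta/(2\Lambda)\big).$$

It follows that $k_C=O(\Lambda\delta^{-1}\ln|\mathcal G|)=O(n^5L^6)$. Taking $k=k_F$ gives $k'\ge0.98k_F-\log_2|\mathcal G|\ge0.97k_F$. ∎

**Proposition 3.9.** *Algorithm 3 always maintains $Q\succeq W(x)$. Let $H\in\mathcal H$ be admissible. As long as all polls are reliable, $(x,Q)$ covers $H$, and the number of curved polls is $O(n^5mL^7D/\epsilon)$. Without inequalities, this number is $O(n^3L^5)$.*

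*Proof.* Both matrix inequalities hold initially. By Lemma 3.7 and Proposition 3.5, curved polls preserve them.

For a successful step from $x$ to $y$, (3.2) holds with $r=t$, and also with $W$ or $U$ in place of $A$. The bound $(1-4t)(1-t)^2+6t\ge1$ preserves the lower inequality. The bounds $(1-4t)(1+t)^2\le1-2t$ and $W(y)\preceq U_H(y)/3$ preserve the upper one. Without inequalities, $W$ and $U$ are constant and no update is needed.

A success lowers $\ln\det Q$ by at most $8nt$ and raises $\ln\det U$ by at most $3nt$. The difference $\ln\det U-\ln\det Q$ is nonnegative and starts at no more than $13nL$. Hence the number $k_C$ of curved polls satisfies

$$\delta k_C\le13nL+11ntS,$$

with the last term absent when there are no inequalities. Lemma 3.1 and (3.6) give $tS=O((nL)^{3/2}mLD/\epsilon)$. ∎

### 3.5. Global complexity.

**Theorem 3.10.** *Assume (2.1), and let $H$ be any admissible matrix satisfying (1.2). Algorithm 2 evaluates $f$ only at feasible points. With probability at least $2/3$, it returns $y$ with $\chi_H(y)\le\epsilon$ after*

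$$O\Big(\frac{nD}{\epsilon^2}\log\frac{nmDL}\epsilon+\frac{n^{10}mL^{13}D}\epsilon\Big),\qquad L=\ln K,\tag{3.7}$$

*sequential evaluations.*

*Proof.* Feasibility follows from $Q\succeq W(x)$ and (3.2). Take $H'$ as in (2.4). It is admissible, and convexity of $\Omega$ gives $\chi_H\le\sqrt2\,\chi_{H'}$.

By (3.6) and Proposition 3.8, a run of reliable polls stops within $\bar k$ polls, where $\bar k$ is bounded by a fixed polynomial in $nmDL/\epsilon$ that does not depend on $C_0$. Our choice of $C_0$ ensures $\bar ke^{-\lambda}\le0.01$. Thus all polls are reliable with probability at least $0.99$.

On this event, every record satisfies (3.5), and the chosen record fails to cover $H'$ with probability at most $0.03$. By Theorem 3.6, the total failure probability is at most $0.01+0.03+51\eta<1/3$.

By (3.6), the successful polls use at most

$$\frac{6D}{\tau R}=O\big(\lambda nD\epsilon^{-2}+\lambda n^2mL^3D\epsilon^{-1}\big)$$

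evaluations. Since $\lambda=O(L)$, each of the $O(n^5L^6)$ other polls uses at most $2N=O(n^5mL^7D/\epsilon)$ evaluations. ∎

**Theorem 3.11.** *Under the same assumptions, Algorithm 3 with short polls satisfies the conclusions of Theorem 3.10, with (3.7) replaced by*

$$O\Big(\frac{n^2L^2D}{\epsilon^2}\log\frac{nmDL}\epsilon+\frac{n^9mL^{12}D}\epsilon\Big).$$

*If there are no inequalities, Algorithm 3 with long polls attains (3.7). In either case, the linear algebra per evaluation is polynomial in $n$ and $m$.*

*Proof.* Repeat the preceding proof with Proposition 3.9 in place of Proposition 3.8, using $H$ itself. For short polls, $1/\tau=O(nL^2\lambda)$ and $N=O(n^4L^5)$. ∎

The proofs do not depend on which point satisfying (2.2) is accepted. The queue can therefore be served asynchronously, as in [10], with a wait only at the end of an unsuccessful poll. Suppose that there are $P$ processors and that evaluation times are arbitrary but at most 1. A poll ending at index $i$ waits at most $2i/P+2$ time units for evaluations, including those left over from earlier polls. The total waiting time is thus at most the stated evaluation bound divided by $P$, plus twice the number of polls.

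## 4. Deterministic methods.

We now restrict attention to diagonal scalings, the kind used in [10]. Apart from the problem data, the notation of this section is independent of §§2–3.

### 4.1. Bound constraints.

**Proposition 4.1.** *Assume (2.1), let $\Omega$ be a box, and let $H$ be diagonal, admissible, and as in (1.2). A deterministic feasible method that does not know $H$ finds a point with $\chi_H\le\epsilon$ in $O(n^2D\epsilon^{-2}\log K)$ evaluations.*

*Proof.* Poll the $2n$ coordinate directions with all lengths $2^j\in[\epsilon/(2K\sqrt n),K]$, truncating steps at the boundary. Accept any decrease of at least $\epsilon^2/(4n)$, and stop if there is none. This gives the stated cost.

Suppose that $\chi_H(x)>\epsilon$. Work in the variables $H^{1/2}x$, let $g$ be the gradient, and let $z$ attain $\chi_H(x)$. Then

$$\sum_i\big(-\epsilon g_iz_i-\epsilon^2z_i^2/2\big)>\epsilon^2/2.$$

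Hence some coordinate direction, with slope $-a$ and distance $r$ to the boundary, has $as-s^2/2>\epsilon^2/(2n)$ at $s=\min\{a,r,1\}$. In particular, $a>\epsilon/\sqrt n$, so the poll contains a step of scaled length in $[s/2,s]$. By concavity, this step gives the required decrease. ∎

### 4.2. A function that counts in binary.

The next construction combines the conical channel of Kornowski and Shamir [14] with a chain argument in the style of [2]. We nest channels at $k$ scales so that the chain has length $2^k-1$ while the gradient stays of size $O(\sqrt k)$.

**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ with the following property. For every $k\ge1$ and every deterministic method using values and gradients on $\mathbb R^{6k^2}$, there is a function $G$ such that*

$$G(0)-\inf G\le1,\qquad\|\nabla G\|^2\le64k,\qquad\operatorname{Lip}(\nabla G)\le C_1^k,$$

*and $\|\nabla G\|>1/4$ at the first $2^k-1$ queries.*

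*Proof.* **Construction.** Write the variable as $p=(y_1,\dots,y_k)$, with $y_j\in\mathbb R^{6k}$. Set

$$\ell_j=1000^{-j},\qquad\delta=\frac{\ell_k}{2400k},\qquad\nu(y)=\sqrt{\|y\|^2+\delta^2}.$$

Let $R_j(0)=0$, where $R_j'$ is piecewise linear, takes the values $0,1,1,0$ at $0,\delta,2\ell_j,3\ell_j$, and vanishes outside $[0,3\ell_j]$. Thus $0\le R_j\le3\ell_j$. Let $\sigma(s)$ equal $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$.

A binary word $c$ of length $j-1$, where $1\le j\le k$, has *level* $j$. Give it a unit vector $u_c\in\mathbb R^{6k}$, to be chosen later, and define

$$r_c=u_c^Ty_j-\tfrac12\nu(y_j),\qquad b_c=\sigma(r_c/\ell_j-\tfrac12),\qquad S_c=\prod_{i=0}^{k-j-1}b_{c01^i}.$$

Empty products equal 1. Put $X_\emptyset=1$, $X_{c1}=X_cb_c$, and $X_{c0}=X_c(1-b_c)$. At each level, the $X_c$ are nonnegative and sum to 1. Define

$$G(p)=\sum_{j=1}^k\Big(\nu(y_j)-4\sum_{c\text{ of level }j}X_c\,R_j(r_c+20\delta S_c)\Big).$$

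**Size.** We have $G(0)\le k\delta$ and $G\ge-12\sum_j\ell_j$, which bounds the gap. The product and chain rules give $\operatorname{Lip}(\nabla G)=O(2^kk^2\delta^{-2})\le C_1^k$. Moreover,

$$\nabla_{y_j}G=\sum_{c\text{ of level }j}X_c\gamma_c+e_j,\qquad\gamma_c=(1+\lambda_c/2)\nabla\nu(y_j)-\lambda_cu_c,$$

where $\lambda_c=4R_j'(r_c+20\delta S_c)\in[0,4]$ and $e_j$ collects the terms from other levels.

A factor $b_c$ of level $j$ has gradient norm at most $3/\ell_j$. Levels $i>j$ depend on $y_j$ only through $X_c$ and contribute at most $\sum_{i>j}12\ell_i\cdot6/\ell_j\le72/999$. Levels $i<j$ depend on it only through $S_c$ and contribute at most $240k\delta/\ell_j\le1/10$. Thus $\|e_j\|<1/4$. Since $\|\gamma_c\|\le7$, we get $\|\nabla G\|^2\le64k$.

**Small gradients.** We claim that

$$\|\gamma_c\|\le\tfrac12\quad\Longrightarrow\quad b_c=1,\ \text{ or }\ b_c=0\text{ and }S_c<1.\tag{4.1}$$

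Let $a=r_c+20\delta S_c$. If $a>2\ell_j$, then $b_c=1$. If $\delta\le a\le2\ell_j$, then $\lambda_c=4$ and $\|\gamma_c\|\ge1$, which is excluded.

If $a<\delta$, then $b_c=0$. In this case, $\|y_j\|>10\delta$ would imply $\|\nabla\nu\|^2\ge0.99$ and $u_c^T\nabla\nu=\frac12+r_c/\nu\le0.6$. That would give

$$\|\gamma_c\|\ge\gamma_c^T\nabla\nu\ge0.99-0.105\lambda_c>\tfrac12.$$

So $\|y_j\|\le10\delta$. Then $r_c>-16\delta$, and $a<\delta$ forces $S_c<1$. This proves (4.1).

Suppose that $\|\nabla G(p)\|\le1/4$. Apply (4.1) level by level, starting from the empty word. At each level exactly one word has $X_c=1$, and its bit $b_c\in\{0,1\}$ selects the next word. If any selected bit were zero, the last such word would have $S_c=1$, contrary to (4.1). All selected bits therefore equal 1. In particular,

$$\|\nabla G(p)\|\le\tfrac14\quad\Longrightarrow\quad r_{1^{k-1}}(p)>0.\tag{4.2}$$

**The chain.** Order the words as $c_1,\dots,c_M$, where $M=2^k-1$, by the binary fractions $0.c1$. Then $c_1=0^{k-1}$ and $c_M=1^{k-1}$. A word $c$ of level $j<k$ has predecessor $c01^{k-j-1}$, whose bit is a factor of $S_c$. A word $c=c'10^i$ of level $k$ has predecessor $c'$, whose bit is a factor of $X_c$.

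Obtain $G_s$ from $G$ by deleting the terms indexed by $c_t$ for $t>s$ and setting $b_{c_t}=0$ for $t\ge s$. It depends only on $u_{c_1},\dots,u_{c_s}$. If $r_{c_t}(p)<0$ for all $t\ge s$, then $G=G_s$ near $p$. Indeed, each deleted term has either $X_c=0$, or $S_c=0$ and $r_c<0$, in a neighborhood of $p$.

When the method makes its $s$th query $p_s$, choose $u_{c_s}$ so that $r_{c_s}<0$ at $p_1,\dots,p_s$, and answer according to $G_s$. Such a choice exists. By Hoeffding's inequality, a random unit sign vector satisfies $u^Ty>\|y\|/2$ with probability at most $e^{-3k/4}$, and $2^ke^{-3k/4}<1$.

At the end, $r_{c_t}(p_s)<0$ whenever $t\ge s$. All answers thus agree with $G$, and (4.2) completes the proof. ∎

### 4.3. General linear constraints.

We hide the scaling in the equations satisfied by the slacks of the inequalities $-p\le q_j\le p$. This is the constraint pattern of the degenerate problem MAKELA discussed in [10].

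We use the following extension theorem [1]. Suppose that finitely many data $(x_s,f_s,g_s)$ satisfy, for all $s,t$,

$$f_s-f_t-\tfrac12(g_s+g_t)^T(x_s-x_t)\le\tfrac14\|x_s-x_t\|^2-\tfrac14\|g_s-g_t\|^2.\tag{4.3}$$

Let $q(x)=\min_s\{f_s+g_s^T(x-x_s)+\frac12\|x-x_s\|^2\}$. Then

$$f=\operatorname{conv}\big(q+\tfrac12\|\cdot\|^2\big)-\tfrac12\|\cdot\|^2$$

has a 1-Lipschitz gradient and interpolates the values and gradients. Here conv denotes the convex envelope. The formula also gives $f\ge\min_s(f_s-\frac12\|g_s\|^2)$. Drori and Shamir [4] use this kind of interpolation for lower bounds.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds for every $k\ge1$, with $K=C^k$. There is a subspace $\Omega\subset\mathbb R^n$, $n\le30k^3$, such that for every deterministic method that starts at $0$ and queries values and gradients in $\Omega$, there are a function $f$ and a diagonal admissible $H$ satisfying (1.2) for which*

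$$f(0)-\inf f\le33k\qquad\text{and}\qquad\chi_H>1/8\ \text{ at the first }2^k-1\text{ queries}.$$

*The starting point and the output count as queries.*

*Proof.* The variables are $p$ and $v_j^+,v_j^-$ for $j=1,\dots,2k$, each in $\mathbb R^{6k^2}$. Define $\Omega$ by

$$v_j^++v_j^-=2p,\qquad j=1,\dots,2k.$$

Answer the query $x_s$ with the value $G(p_s)$ and the gradient $(\nabla G(p_s),0)$, where Lemma 4.2 is applied to the induced method in the variable $p$.

Consider the difference $\Delta x$ of two queries. For each $j$, at least one of $\|\Delta v_j^\pm\|$ is at least $\|\Delta p\|$. Hence at most one sign vector $\varsigma\in\{+,-\}^{2k}$ has $\|\Delta v_j^{\varsigma_j}\|<\|\Delta p\|$ for all $j$. There are fewer than $4^k$ pairs of queries, so some $\varsigma$ has this property for no pair.

Give $H$ the diagonal entries $1$ on $p$, $K^2$ on $v_j^{\varsigma_j}$, and $K^{-2}$ on $v_j^{-\varsigma_j}$. Then every pair satisfies $\|\Delta x\|_H\ge K\|\Delta p\|$.

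Pass to the variables $H^{1/2}x$, which leaves the reported gradients unchanged, and take $C\ge4C_1$. The left side of (4.3) is at most

$$\tfrac12C_1^k\|\Delta p\|^2\le\tfrac1{32}\|\Delta x\|_H^2,$$

while $\|g_s-g_t\|\le\frac14\|\Delta x\|_H$. Thus (4.3) holds. The extension $f$ reproduces every answer, has $H$ admissible, and satisfies $f\ge\inf G-32k$.

At a query, let $e=-\nabla G/\|\nabla G\|$. Change $p$ by $e$, leave each $v_j^{\varsigma_j}$ fixed, and change each $v_j^{-\varsigma_j}$ by $2e$. This direction is feasible and has squared $H$-norm $1+8k/K^2\le4$. Hence $\chi_H\ge\|\nabla G\|/2>1/8$. ∎

For $C$ large enough, these problems satisfy the assumptions of Theorem 3.11 once the equalities are eliminated. Algorithm 3 therefore reaches $\chi_H\le1/8$ on them, with probability at least $2/3$, in a number of evaluations polynomial in $k$. Every deterministic feasible method needs at least $2^k=K^{1/\log_2C}$ queries in the worst case. This includes GSS with deterministic directions and scheduling, whatever deterministic rule it uses to estimate a scaling from feasible samples.

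## 5. Conclusions.

For smooth linearly-constrained problems with exact function values, an unknown scaling costs only a logarithm in the $\epsilon^{-2}$ term of the evaluation bound, relative to perfectly scaled randomized direct search. Diagonal scaling can be handled deterministically under bound constraints. General linear constraints can hide the relevant directions among exponentially many possibilities, and randomization is then necessary for a bound polynomial in $n$, $D$, and $\log K$.

These are complexity results. The constants and the $\epsilon^{-1}$ terms are large, so the first term of (3.7) dominates only for very small $\epsilon$, and we make no claim about practical performance. We do not know whether (3.7) can be attained with polynomial work in the presence of inequalities.
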